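# Long-tail Detection with Tangent Losses: Reducing mAP at One IoU Threshold to Per-Box Loss Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-tail detectors are trained with re-weighted per-box losses. They are evaluated by mean average precision (mAP), which is not a sum over boxes or images. We ask whether any choice of loss provably reaches the best mAP of a given family of detectors. For mAP at one IoU threshold, and any family closed under monotone rescoring, the answer is yes, provided that the loss adapts and the output may be a random mixture. The reason is that average precision is *concave* over mixtures of calibrated detectors, and its tangents are explicit proper losses. After $K$ minimizations of such losses, the mixture is within $O(\log^2K/K)$ of the global optimum, plus the optimization tolerance. This bound does not depend on the number of classes, the imbalance or the size of the family, and it accounts for localization and duplicates. For black-box learners we prove three lower bounds. One minimization guarantees half of the optimum and no more. An error of order $1/K$ is unavoidable after $K$ minimizations. For mAP averaged over the COCO IoU thresholds, a small constant error needs exponentially many minimizations in the number of classes.

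## 1 Introduction

Much work on long-tail detection is a search for the right loss. A detector shares its capacity among many classes and cannot fit all of them. The loss decides which errors it makes, and mAP decides what those errors cost. Cho and Krähenbühl [1] set out to derive the loss from the metric. They bound a duplicate-free version of the detection error by a ranking error, and the ranking error by a margin error. The result is their Effective Class-Margin (ECM) loss, whose weights depend on class frequencies.

Their chain of bounds holds up to additive offsets, so it does not compare the trained detector with the best available one. Indeed, the ECM loss can prefer a detector with AP near 0 to one with AP near 1 (Theorem 6). The underlying question remains: *can a re-weighted per-box loss optimize mAP when no detector in the family is perfect, and what are the weights?*

In this paper, we answer this question for mAP at a single IoU threshold, such as AP50 or AP75. The starting point is an identity. Let $N(\theta)$ be the number of detections with score above $\theta$, per annotated object. If the scores are calibrated, then
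$$ap=\iint_{0<t<\theta<1}N(\theta)\Big(2+\log\frac{N(t)}{N(\theta)}\Big)\,dt\,d\theta .$$
The right side is concave in $N$, and $N$ is linear under random mixing of detectors. Maximizing mAP over mixtures is therefore a concave problem for any architecture, as long as its scores may be monotonically transformed. Each tangent of the formula is an ordinary proper loss on matched boxes. We call it a **tangent loss**.

This gives a simple procedure: minimize the current tangent loss, calibrate, update the tangent, and repeat. At test time, one of the $K$ resulting detectors is drawn at random for each image. We prove that this mixture is within $2\log^2(4K+4)/K$ of the best mixture in the family, plus the tolerance of the minimizations. For families of finite VC dimension with boundedly many boxes per image, the guarantee transfers from the training set to the test distribution.

We then show that the main restrictions are necessary for learners that use training as a black box. No single loss guarantees more than half of the optimal mAP, and the squared loss attains one half. The rate $1/K$ is optimal up to the logarithms. Averaging over IoU thresholds destroys the concavity and makes the problem exponentially hard.

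Our results are reductions. They assume that a per-box loss can be approximately minimized, and they do not show that gradient descent does so. We report no experiments.

## 2 Related works

**Long-tail detection.** The Equalization and Seesaw losses [2,3] reduce the negative gradients of rare classes. Cao et al. [4] derive class-margins from a generalization bound, and Cho and Krähenbühl [1] carry this idea to detection. In a tangent loss, the class frequency is only a normalization. The shape of the loss comes from the precision-recall curves achieved so far.

**Optimizing average precision.** Yue et al. [5] optimize a structured hinge relaxation. Eban et al. [6] solve a saddle-point problem with adaptive weights at several precision levels. Their objective is a surrogate lower bound on AP. Qi et al. [7] prove convergence to stationary points of a smoothed AP. None of these guarantees compares the true AP with the best in an arbitrary family. The derivative of AP is known as its influence function [8]. What we need is stronger: after calibration, the linearization is a global upper bound.

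**Reductions for non-decomposable metrics.** The closest work is that of Narasimhan et al. [9]. They optimize concave utilities of a confusion matrix by repeated cost-sensitive learning, and return a randomized classifier. Schultheis et al. [10] extend this to a prediction budget per instance. We adopt their strategy. However, AP depends on a whole curve of confusion matrices through ratios, and its curvature is unbounded. To our knowledge, its concave form and the resulting reduction are new. Our update is fictitious play with a prior, and its analysis resembles that of the Krichevsky–Trofimov estimator [11].

**Calibration and proper losses.** Isotonic calibration corresponds to taking a concave hull [12], and it improves every proper loss [13]. Proper losses are mixtures of cost-sensitive losses [14]. We use these facts in a form that allows missed objects.

## 3 Preliminary

**Test error bound.** We use the relative deviation inequality of Vapnik and Chervonenkis, combined with Sauer's lemma. We make the usual measurability assumptions, and $\log$ is the natural logarithm.

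**Theorem 1 (Relative deviations [15, Theorem 5.1]).** *Let $\mathcal A$ be a class of sets of VC dimension at most $d$, and let $P_n$ be the empirical measure of $n$ independent samples from $P$. With probability at least $1-\beta$, every $A\in\mathcal A$ satisfies*
$$|P(A)-P_n(A)|\le 2\sqrt{\max\{P(A),P_n(A)\}\,\frac{d\log(2n+1)+\log(8/\beta)}{n}} .$$

**Detectors.** Let $(x,y)\sim P$ be an annotated image. The distribution $P$ is arbitrary and may be uniform on a training set. There are $C$ classes. The image has $|y_c|$ objects of class $c$, and $\mu_c=E|y_c|\in(0,\infty)$.

For each class, a detector $h$ outputs an ordered list of boxes with non-increasing scores $s_i\in[0,1]$. It may use private randomness, and its lists have finite expected length. A matching rule marks each box as a true positive ($z_i=1$) or a false positive ($z_i=0$). We assume only that the marks depend on $y$ and the ordered boxes, and that $\sum_i z_i\le|y_c|$. This covers the usual greedy matching at one IoU threshold, which penalizes duplicates. It also covers the duplicate-free model of [1].

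When the class is fixed we drop its index, and write
$$\langle\phi(s,z)\rangle_h=\frac1{\mu}\,E\sum_i\phi(s_i,z_i).$$

A *rescoring* applies a non-decreasing map to the scores of each class. It keeps the order within each list, so the marks do not change. A *mixture* draws one of finitely many detectors, independently for each image. A *family* $\mathcal H$ is any non-empty set of detectors closed under rescoring. For a network, this amounts to a final monotone layer per class.

**Detection metrics.** Each upper interval $I=(t,1]$ or $[t,1]$ gives a point $(\langle 1_{[s\in I]}\rangle,\langle z1_{[s\in I]}\rangle)$. We join the two points of a tied score by a segment, which corresponds to random tie-breaking between images. This defines the *curve* $f(k)$: the recall after $k$ detections per object. It is non-decreasing and 1-Lipschitz, with $f(0)=0$. We extend it as a constant after the last rank $k_{\max}$. The precision at rank $k$ is $f(k)/k$.

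**Definition 1 (Average precision).**
$$ap(h)=\int_0^\infty\frac{f(k)}{k}f'(k)\,dk=\frac12\int_0^\infty\frac{f(k)^2}{k^2}\,dk,\qquad mAP(h)=\frac1C\sum_c ap_c(h).\tag{1}$$

The second form follows from integration by parts. We write $\mathrm{OPT}(\mathcal H)$ for the supremum of mAP over mixtures of members of $\mathcal H$. It is at least the mAP of every single member.

Benchmarks often use the interpolated area $\int_0^1\sup\{f(k)/k:f(k)\ge r\}\,dr$, with $\sup\emptyset=0$. It is at least $ap$, and equals $ap$ when precision is non-increasing. Both areas are monotone in $f$. With Lemma 1, these facts give Theorems 2–8 under either convention.

**Calibration.** A detector is *calibrated* if $\langle(z-s)1_{[s\in I]}\rangle=0$ for every class and every upper interval $I$. Then $f'(k)$ is the score at rank $k$, for almost every $k<k_{\max}$. Mixtures of calibrated detectors are calibrated.

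**Lemma 1 (Isotonic calibration, after [12,13]).** *Every detector $h$ has a calibrated rescoring $\bar h$ whose curve is the least concave majorant $\bar f$ of $f$. Hence $ap(h)\le ap(\bar h)$. Moreover, for all $\theta\in(0,1)$,*
$$\langle(z-\theta)1_{[s\ge\theta]}\rangle_h\le\langle(z-\theta)1_{[s\ge\theta]}\rangle_{\bar h}.\tag{2}$$

*Proof.* The majorant agrees with $f$ at $0$ and $k_{\max}$, and it is linear wherever it exceeds $f$. It is also linear on each tie segment: if it touches $f$ inside the segment, concavity makes it equal to $f$ there. Let $g$ be the right derivative of $\bar f$, and rescore by $t\mapsto g(\langle1_{[s>t]}\rangle)$. The detection at rank $k$ receives score $g(k)$.

A threshold on the new scores cuts at $0$, at $k_{\max}$, or at a rank near which $\bar f$ is not linear. At such a rank, $f(k)=\bar f(k)=\int_0^kg$. So $\bar h$ is calibrated and has curve $\bar f$. The left side of (2) is $f(k)-\theta k$ for some $k$, and the right side is $\max_k(\bar f(k)-\theta k)$. ∎

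**Training runs.** A loss is *decomposable* if it has the form $L(h)=E\,\ell(x,y,h(x))$ with $\ell\ge0$. A *training run* with tolerance $\delta$ returns some $h\in\mathcal H$ with $L(h)\le\inf_{\mathcal H}L+\delta$.

## 4 Tangent Losses

We aim for a bound of the form
$$\text{excess detection error}\ \le\ \text{excess per-box loss}\ +\ \text{a vanishing term},$$
with no factor that depends on the imbalance. Section 4.1 proves that AP is concave. Section 4.2 turns its tangents into losses. Section 4.3 gives the bound, and Section 4.4 extends it to unseen data.

### 4.1 Concavity of average precision

A *profile* is a non-increasing, right-continuous function $N:(0,1)\to[0,\infty)$ such that $\theta N(\theta)$ is bounded. A calibrated detector has the profile $N(\theta)=\langle1_{[s>\theta]}\rangle$. Since $\int_0^1N=\langle s\rangle=\langle z\rangle\le1$, this profile satisfies
$$\theta N(\theta)+\int_\theta^1N\le\int_0^1N\le1.\tag{3}$$
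For any profile, define
$$\Psi(N)=\iint_{0<t<\theta<1}N(\theta)\Big(2+\log\frac{N(t)}{N(\theta)}\Big)dt\,d\theta,\qquad f_N(k)=\int_0^1\min\{k,N(t)\}\,dt.$$
The first integrand is zero where $N(\theta)=0$.

**Theorem 2 (AP is concave).** *For every profile, $\Psi(N)=\frac12\int_0^\infty f_N(k)^2k^{-2}\,dk<\infty$. The functional $\Psi$ is concave and positively homogeneous. A calibrated detector with profile $N$ has $ap=\Psi(N)$. In particular, mAP is concave over mixtures of calibrated detectors.*

*Proof.* We have $f_N(k)\le k$, and $f_N(k)=O(\log k)$ as $k\to\infty$. So $\frac12\int f_N^2/k^2$ is finite and equals $\int f_Nf_N'/k$. Since $f_N'(k)=\int_0^11_{[N(\theta)>k]}\,d\theta$, this is
$$\int_0^1\!\!\int_0^1\left(\int_0^{N(\theta)}\frac{\min\{k,N(t)\}}{k}\,dk\right)dt\,d\theta .$$
Take two arguments at which $N$ has values $a\ge b>0$. Their two orderings contribute $b$ and $b+b\log(a/b)$. The sum is the integrand of $\Psi$. If $b=0$, both contributions vanish.

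The function $b\log(a/b)$ is jointly concave and homogeneous, and so is $\Psi$. For a calibrated detector, the score at rank $k$ exceeds $\theta$ exactly when $k<N(\theta)$. Thus $f'=f_N'$ almost everywhere, and $f=f_N$. ∎

### 4.2 From tangents to losses

A *weight* is a bounded, non-decreasing, right-continuous function $w$ on $(0,1)$ with $w(0+)=0$. It defines the proper loss [14]
$$\ell^+(s)=\int(1-\theta)1_{[\theta>s]}\,dw(\theta),\qquad \ell^-(s)=\int\theta\,1_{[\theta\le s]}\,dw(\theta).$$
A true positive pays $\ell^+(s)$, a false positive pays $\ell^-(s)$, and a missed object pays $\ell^+(0)$:
$$L_w(h)=\frac1\mu\,E\Big[\sum_i\big(z_i\ell^+(s_i)+(1-z_i)\ell^-(s_i)\big)+\Big(|y_c|-\sum_iz_i\Big)\ell^+(0)\Big].\tag{4}$$
For example, $w(\theta)=2\theta$ gives the squared loss. It is convenient to work with the *gain*
$$G_w(h)=\ell^+(0)-L_w(h)=\int\langle(z-\theta)1_{[s\ge\theta]}\rangle_h\,dw(\theta).$$
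Let $N$ be the profile of $\bar h$. For $\bar h$, the integrand equals $\int_\theta^1N$. Inequality (2) and Fubini's theorem give
$$G_w(h)\le G_w(\bar h)=\int_0^1w(\theta)N(\theta)\,d\theta.\tag{5}$$

We now choose the weight. Let $\kappa(u)=u$ for $u\le1$ and $\kappa(u)=1+\log u$ for $u\ge1$. A *reference* is a profile $W$ such that $\theta W(\theta)$ is also bounded away from zero.

**Definition 2 (Tangent loss).** The tangent loss at a reference $W$ is the loss (4) with weight
$$w_W(\theta)=\int_0^1\kappa\Big(\frac{W(t)}{W(\theta)}\Big)\,dt .$$

This is a valid weight. It is non-decreasing and right-continuous because $\kappa$ is increasing and continuous. For $W=1/\theta$ it equals $\theta(2+\log\frac1\theta)$. For any other reference it is at most a constant times this function, since $\kappa(\lambda u)\le\lambda\kappa(u)$ for $\lambda\ge1$.

**Theorem 3 (Tangent bound).** *Let $W$ be a reference, $N$ a profile, and $\rho=N/W$. Let $D(a,b)=a\log\frac ab-a+b\ge0$, with $D(0,b)=b$. Then*
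$$\int_0^1w_WN-\Psi(N)=\iint_{t<\theta}W(\theta)\,D\big(\rho(\theta),\rho(t)\big)\,dt\,d\theta.\tag{6}$$
*In particular, $\int w_WW=\Psi(W)$, and $ap(h)\le G_{w_W}(\bar h)$ for every detector $h$.*

*Proof.* Split the integral defining $w_W$ at $t=\theta$, and swap the variables in the part with $t>\theta$. This gives
$$\int_0^1w_WN=\iint_{t<\theta}\Big[N(\theta)\Big(1+\log\frac{W(t)}{W(\theta)}\Big)+N(t)\frac{W(\theta)}{W(t)}\Big]dt\,d\theta .$$
Subtracting $\Psi(N)$ gives (6). The last claim follows from Lemma 1, Theorem 2 and (5). ∎

### 4.3 Detection error bound

Start with $S_{0,c}(\theta)=1/\theta$ for every class. For $j=1,\dots,K$:

1. Let $w_{j,c}=w_{S_{j-1,c}}$, and form the decomposable loss $L_j=\frac1C\sum_cL_{w_{j,c}}$, where the $c$-th term is evaluated on class $c$.
2. Obtain a detector $h_j$, for example by training on $L_j$.
3. Calibrate it, and add its profiles to the references: $S_{j,c}=S_{j-1,c}+N_{j,c}$.

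The output $\hat h$ is the uniform mixture of $\bar h_1,\dots,\bar h_K$. There is no step size or other hyper-parameter besides $K$. Let
$$\varepsilon_K=\frac{2\log^2(4K+4)}{K}.$$

**Theorem 4 (mAP–loss bound).** *At one IoU threshold, for every distribution, every sequence $h_1,\dots,h_K$ and every detector $h$,*
$$mAP(h)-mAP(\hat h)\ \le\ \frac1K\sum_{j=1}^K\big(L_j(h_j)-L_j(\bar h)\big)+\varepsilon_K .$$

The full proof is in Appendix A. By Theorem 3, each gain of $\bar h$ is at least $ap(h)$. It remains to show, in each class, that the gains collected along the way are almost realized by the mixture:
$$\frac1K\sum_{j=1}^KG_{w_j}(h_j)\le ap(\hat h)+\varepsilon_K.\tag{7}$$
The gains telescope up to the remainders in (6). By (3), the prior $1/\theta$ dominates the profile of every calibrated detector, whatever the imbalance. So the reference at most doubles in one round and grows by a factor of at most $K+1$ overall. This bounds the sum of the remainders.

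The theorem assumes nothing about how the $h_j$ are found. They may be checkpoints of a single run whose loss is updated along the way. The first term is then the average regret of that run.

**Corollary 1 (Global optimality).** *Let $\mathcal H$ be any family. If each $h_j$ comes from a training run on $L_j$ with tolerance $\delta$, then*
$$mAP(\hat h)\ge\mathrm{OPT}(\mathcal H)-\delta-\varepsilon_K .$$
*Thus $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ runs give error $\delta+\varepsilon$. Moreover, with the infimum taken over references,*
$$\mathrm{OPT}(\mathcal H)=\inf_{W_1,\dots,W_C}\ \sup_{h\in\mathcal H}\ \frac1C\sum_cG_{w_{W_c}}(h).\tag{8}$$

*Proof.* If $h$ is a mixture of members of $\mathcal H$, then so is $\bar h$. The loss of a mixture is an average of losses, so $L_j(\bar h)\ge L_j(h_j)-\delta$. Theorem 4 gives the first claim. The same averaging and Theorem 3 give "$\le$" in (8). By (7), the right side of (8) is at most $mAP(\hat h)+\delta+\varepsilon_K$. Let $K\to\infty$ and $\delta\to0$. ∎

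The family may couple the classes in any way, for instance through a shared backbone. A limit on detections per image is another coupling, and Dave et al. [16] show that it strongly affects long-tail mAP. In a duplicate-free model of this limit, the training run is explicit.

**Corollary 2 (Detection limit).** *Suppose each image has finitely many candidate boxes, of which at most $M$ may be reported over all classes. Suppose each candidate is a true positive with a known probability $p$, regardless of which others are reported. In round $j$, report the $M$ candidates with the largest $\mu_c^{-1}\int_0^pw_{j,c}$, with score $p$. Then $mAP(\hat h)$ is within $\varepsilon_K$ of the optimum over all randomized selection and scoring rules.*

*Proof.* A candidate reported with score $s$ has expected gain $\mu_c^{-1}\int(p-\theta)1_{[\theta\le s]}\,dw_{j,c}$. This is largest at $s=p$, where it equals $\mu_c^{-1}\int_0^pw_{j,c}\ge0$. So the rule minimizes $L_j$ exactly. ∎

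### 4.4 Test error bound

We now run the procedure on $n$ independent training images. A class that is absent from the sample is dropped from the loss and has training AP zero. Let $n_c=n\mu_c$ be the expected number of annotations of class $c$.

Assume that the members of $\mathcal H$ are deterministic, and that each image has at most $M$ objects and $M$ detections per class. For class $c$, consider the following events, over all $h\in\mathcal H$, upper intervals $I$ and $i\le M$:

- at least $i$ detections have a score in $I$;
- at least $i$ true positives have a score in $I$;
- $|y_c|\ge i$.

Assume that, for each class, these events have VC dimension at most $d$. Closing a set of detectors under rescoring adds no new events.

**Theorem 5 (Test mAP).** *Under these assumptions, let each $h_j$ minimize the empirical loss $L_j$ with tolerance $\delta$. With probability at least $1-\beta$, on the test distribution,*
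$$mAP(\hat h)\ge\mathrm{OPT}(\mathcal H)-\delta-\varepsilon_K-\frac{46}{C}\sum_c\min\{1,\eta_c\},\qquad \eta_c=2\sqrt{\frac{M\big(d\log(2n+1)+\log(8C/\beta)\big)}{n_c}} .$$

For fixed $M$ and $d$, the estimation error of a class is governed by its own annotation count. Images without that class enter only through $\log n$. The estimation error does not grow with $K$. The proof is in Appendix B.

## 5 Lower Bounds

A *black-box learner* knows the distribution, but accesses $\mathcal H$ only through training runs. It may choose any decomposable losses and positive tolerances, adaptively and at random. It outputs a mixture of rescorings of the returned detectors, and does not otherwise modify them. A run may return any detector within its tolerance. The procedure of Section 4.3 is such a learner. The proofs for this section are in Appendices C and D.

**One training run.** Standard practice trains once, with a loss chosen in advance. The best guarantee for this is a factor of one half.

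**Theorem 6 (A single loss).** *Consider one IoU threshold, and let $0<\varepsilon<\frac12$.*

*(a) In every family, if $h$ minimizes the class-averaged squared loss (4) with tolerance $\delta$, then $mAP(\bar h)\ge\frac12\mathrm{OPT}(\mathcal H)-\delta$.*

*(b) There is a one-class problem and a family with the following property. For every decomposable loss, a training run may return a detector whose AP, under any rescoring, is at most $\frac12+\varepsilon$ times that of the best member.*

*(c) In the duplicate-free model of [1], for every large enough negative-to-positive ratio, there is a family in which cross-entropy and the ECM loss select a detector with AP at most $\varepsilon$. Another member has AP at least $1-\varepsilon$.*

**Several training runs.** Corollary 1 is optimal up to its logarithmic factor.

**Theorem 7 (Rate).** *For every $K$, there is a problem with one IoU threshold and fewer than $8K$ classes, a family, and a valid way to answer training runs, such that every black-box learner with $K$ runs has mAP at least $1/(32K)$ below that of the best member.*

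**Several IoU thresholds.** COCO and LVIS average mAP over the thresholds $0.5,0.55,\dots,0.95$. If a detector may report a separately scored list for each threshold, Corollary 1 still applies: treat each pair of class and threshold as a class. With one list for all thresholds, no such result is possible.

**Theorem 8 (Averaged thresholds).** *Let mAP be averaged over two distinct IoU thresholds in $(0,1)$, or over the ten COCO thresholds. For every $C$ and every black-box learner with $K$ runs, there is a $C$-class problem, a family, and a valid way to answer training runs such that the following holds. With probability at least $1-Ke^{-C/8}$, the learner's output is at least $1/5120$ below the best member.*

The gap is small and we have not optimized it. It rules out any black-box reduction whose number of runs is polynomial in $C$ and $1/\varepsilon$.

## 6 Conclusion

At one IoU threshold, mAP is concave over mixtures of calibrated detectors. It can therefore be maximized globally by a sequence of per-box loss minimizations, with weights given in closed form. For black-box learners, several runs and mixing are necessary, and our number of runs is nearly optimal. It remains open whether the factor $\log^2K$ can be removed, and what approximation is achievable for averaged IoU thresholds. Whether tangent losses help in practical training is an empirical question that we have not tested.

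## A mAP–Loss Bound

In this section, we prove Theorem 4. Fix a class, and let
$$B_j=\int_0^1w_jS_j-\Psi(S_j).$$
Theorem 3 gives $\int w_jS_{j-1}=\Psi(S_{j-1})$. Together with (5), this yields
$$\sum_{j=1}^KG_{w_j}(h_j)\le\sum_{j=1}^K\int_0^1w_jN_j=\Psi(S_K)-\Psi(S_0)+\sum_{j=1}^KB_j.\tag{9}$$
We bound the remainders first, and then the effect of the prior.

**Lemma 2.** $\sum_{j=1}^KB_j\le(2+\log K)\log_2(K+1)$.

*Proof.* Let $u_j=N_j/S_{j-1}$. By (3), $N_j\le1/\theta\le S_{j-1}$, so $0\le u_j\le1$. Apply (6) with $W=S_{j-1}$ and $\rho=1+u_j$. Since $D(a,b)\le(a-b)^2/b$ and $\rho\ge1$,
$$D\big(\rho(\theta),\rho(t)\big)\le u_j(\theta)^2+u_j(t)^2 .$$
Integrating gives
$$B_j\le\int_0^1T_j(\theta)\,u_j(\theta)^2\,d\theta,\qquad T_j(\theta)=\theta S_{j-1}(\theta)+\int_\theta^1S_{j-1}.$$

We bound $T_ju_j$ in two ways. Since $S_{j-1}$ is non-increasing, $T_j\le S_{j-1}$, and so $T_ju_j\le N_j\le1/\theta$. Also, the prior contributes $1+\log\frac1\theta$ to $T_j$, and each earlier profile contributes at most 1 by (3). So $T_ju_j\le K+\log\frac1\theta$.

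For $u\in[0,1]$ we have $u\le\log_2(1+u)$. Hence, at every $\theta$,
$$\sum_ju_j\le\log_2\frac{S_K}{S_0}\le\log_2(K+1).$$
Combining these bounds,
$$\sum_jB_j\le\log_2(K+1)\left[\int_0^{1/K}\Big(K+\log\frac1\theta\Big)d\theta+\int_{1/K}^1\frac{d\theta}\theta\right].$$
The bracket equals $1+\frac{1+\log K}{K}+\log K$, which is at most $2+\log K$. ∎

**Lemma 3.** $\Psi(S_K)-\Psi(S_0)\le K\,ap(\hat h)+3+2\log K+\frac12\log^2K$.

*Proof.* Let $V=\sum_jN_j$. The mixture $\hat h$ is calibrated with profile $V/K$, so $\Psi(V)=K\,ap(\hat h)$. The map $a\mapsto\min\{k,a\}$ is subadditive, so $f_{S_K}\le f_{S_0}+f_V$. Theorem 2 then gives
$$\Psi(S_K)\le\Psi(S_0)+\Psi(V)+\int_0^\infty\frac{f_{S_0}(k)f_V(k)}{k^2}\,dk .$$
Direct integration gives $f_{S_0}=\kappa$, and (3) gives $f_V(k)\le\min\{k,K\}$. The last integral is therefore at most
$$1+\int_1^K\frac{1+\log k}{k}\,dk+K\int_K^\infty\frac{1+\log k}{k^2}\,dk=3+2\log K+\tfrac12\log^2K .\qquad∎$$

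*Proof of Theorem 4.* Put $\Lambda=\log(K+1)$. Since $1/\log2<\frac32$, the error terms in the two lemmas sum to at most
$$3+5\Lambda+2\Lambda^2\le2(\Lambda+\log4)^2=K\varepsilon_K.$$
With (9), this proves (7). Theorem 3 gives $ap(h)\le G_{w_j}(\bar h)$ for every $j$. Therefore
$$ap(h)-ap(\hat h)\le\frac1K\sum_j\big(G_{w_j}(\bar h)-G_{w_j}(h_j)\big)+\varepsilon_K .$$
Each summand equals $L_{w_j}(h_j)-L_{w_j}(\bar h)$. Averaging over the classes completes the proof. ∎

## B Test mAP

In this section, we prove Theorem 5. Apply Theorem 1 to each class with failure probability $\beta/C$. Then every event $A$ of class $c$ satisfies
$$\big|\sqrt{P(A)}-\sqrt{P_n(A)}\big|\le\eta_c\sqrt{\mu_c/M}.$$
We show that the training and test AP of every mixture differ by at most $23\min\{1,\eta_c\}$. Fix a class with $\eta=\eta_c<1$, since otherwise the claim is trivial.

Let $f$ be the test curve of a mixture. Let $\tilde f$ be its training curve, normalized by $\mu$ in place of the empirical mean $\hat\mu$. Each point of either curve, up to its last rank, comes from a possibly randomized score threshold. The same threshold gives a point of the other curve.

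A count between $0$ and $M$ is a sum of $M$ indicators. So each coordinate of the test point has the form $\sum_ia_iP(A_i)$, with $a_i\ge0$ and $\sum_ia_i\le M/\mu$. The training point has the same form with $P_n$. By the triangle inequality in $\ell^2$,
$$\Big|\sqrt{\textstyle\sum_ia_iP(A_i)}-\sqrt{\textstyle\sum_ia_iP_n(A_i)}\Big|\le\eta .$$
The same argument gives $|\sqrt{\hat\mu/\mu}-1|\le\eta$.

Put $F(v)=\sqrt{f(v^2)}$ and $\tilde F(v)=\sqrt{\tilde f(v^2)}$. Both are non-decreasing and at most $\min\{v,2\}$. The correspondence between points gives $\tilde F(v+\eta)\ge F(v)-\eta$ for all $v$, and likewise with the two functions exchanged.

In these variables, (1) becomes $\int_0^\infty F^4v^{-3}\,dv$. The function $(a,b)\mapsto\max\{a,0\}^4/b^3$ is convex for $b>0$. Hence
$$\int\frac{\tilde F^4}{v^3}\ge\int\frac{\max\{F-\eta,0\}^4}{(v+\eta)^3}\ge\int\frac{F^4}{v^3}-\eta\int\Big(4\frac{F^3}{v^3}+3\frac{F^4}{v^4}\Big)\ge\int\frac{F^4}{v^3}-20\eta .$$
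The last step uses $\int_0^\infty\min\{1,2/v\}^3\,dv=3$ and $\int_0^\infty\min\{1,2/v\}^4\,dv=\frac83$. The reverse inequality follows by symmetry.

By homogeneity, $\int\tilde F^4/v^3$ is $\hat\mu/\mu$ times the training AP. Since $|\hat\mu/\mu-1|\le3\eta$ and AP is at most 1, the claim follows.

Now apply Corollary 1 to the empirical distribution. Use the claim once for $\hat h$ and once for the competing mixture. ∎

## C Lower Bounds at One Threshold

Except in Theorem 6(c), each image has exactly one object of each class. Suppose $as\le1$. A detector can report the true box with probability $as$, together with an expected number $a(1-s)$ of boxes that miss the object, all with score $s$. We say that it has *mass $a$ at score $s$*. It is calibrated and has AP $as^2$. By Lemma 1, no rescoring improves this, since rescoring can only merge ties and its curve is already a single segment.

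**Proof of Theorem 6(a).** For a calibrated detector, let $g=f'$. By (5), its gain under the squared loss is $\int2\theta N=\langle s^2\rangle=\int g^2$. Since $g$ is non-increasing, $f(k)/k\ge g(k)$. Hardy's inequality [17] states that $\int_0^\infty(f/k)^2\le4\int_0^\infty g^2$. The two forms of (1) thus give
$$\int g^2\le ap\le2\int g^2 .$$
Let $G$ be the class-averaged gain, and let $h^*$ be any mixture of members of $\mathcal H$. Then
$$\tfrac12\,mAP(h^*)\le G(\bar h^*)\le G(h)+\delta\le G(\bar h)+\delta\le mAP(\bar h)+\delta.\qquad∎$$

**Proof of Theorem 6(b).** Let $g(k)=\min\{1,k^{-1/2}\}$ on $[0,R]$. Then $\int g^2=1+\log R$, while (1) equals $2\log R-1+2R^{-1/2}$. The ratio tends to 2 as $R\to\infty$.

By uniform approximation, there is a non-increasing step function whose ratio is at least $(\frac12+\varepsilon)^{-1}$. Let it take values $s_i\in(0,1]$ on intervals of lengths $a_i$. Scaling all lengths preserves the ratio, so we may assume that $Q=\sum_ia_is_i^2\le\min_is_i$.

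Let $h_i$ have mass $Q/s_i^2$ at score $s_i$, so that its AP is $Q$. Let $h^*$ mix these detectors with weights $a_is_i^2/Q$. It has mass $a_i$ at each score $s_i$, so its AP is at least $Q/(\frac12+\varepsilon)$.

Let $\mathcal H$ consist of the rescorings of $h^*$ and of the $h_i$. Under any decomposable loss, a rescoring of $h^*$ has the average loss of rescorings of the $h_i$. A run may therefore always return one of the latter. ∎

**Proof of Theorem 6(c).** For one class, the ECM loss is a positive multiple of cross-entropy on a shifted logit. The shift is a rescoring, so it suffices to consider cross-entropy. Normalize the positives to mass 1 and the negatives to mass $\alpha>1/\varepsilon$. A tied group with positive mass $a$ and negative mass $b$ has minimal cross-entropy $a\log(1+b/a)+b\log(1+a/b)$.

The family consists of the rescorings of two detectors.

- The first ranks positives of mass $1-\varepsilon$ on top and ties everything else. Its AP is at least $1-\varepsilon$. Under any rescoring, its loss is at least $\varepsilon\log(\alpha/\varepsilon)$.
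- The second ties all positives with negatives of mass $1/\varepsilon$, and ranks the other negatives last. Under any rescoring, its AP is at most $\varepsilon$. Its minimal loss is at most $\log(1+1/\varepsilon)+1$.

For large $\alpha$, the loss selects the second. ∎

**Proof of Theorem 7.** We adapt the sparsity argument for Frank–Wolfe methods [18]. Choose a power of two $m$ with $2K\le m<4K$, and an $m\times m$ Hadamard matrix whose first row is all ones. Create one class for each other row and one for its negative. This gives $C=2(m-1)$ sign vectors $v_c$.

Define detectors $h_1,\dots,h_m$ as follows. In class $c$, detector $h_i$ has mass $\frac12$ at score 1 if $v_{c,i}=1$. Otherwise it has mass 2 at score $\frac12$. Let $\mathcal H$ consist of the rescorings of the $h_i$ and of their uniform mixture $h^*$. As in part (b), every run may return a rescoring of some $h_i$.

The learner's output then has mixing weights $\lambda$ with at most $K$ non-zero entries, so $\|\lambda\|^2\ge1/K$. In class $c$, it uses the first type with probability $q_c=\frac12(1+\lambda\cdot v_c)$. Its curve is largest when all boxes of the first type are ranked first. By Theorem 2, its AP is at most $\psi(q_c)$, where
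$$\psi(q)=\frac12+\frac q8\log\frac{4-3q}{q},\qquad\psi''(q)=-\frac{2}{q(4-3q)^2}\le-\frac12 .$$
The detector $h^*$ has AP $\psi(\frac12)$ in every class. The $q_c$ average to $\frac12$, and Parseval's identity gives
$$\frac1C\sum_c\Big(q_c-\frac12\Big)^2=\frac{m\|\lambda\|^2-1}{4(m-1)}\ge\frac1{8K}.$$
Taylor's theorem now gives $\frac1C\sum_c\psi(q_c)\le\psi(\frac12)-\frac1{32K}$. ∎

## D Lower Bound for Averaged Thresholds

In this section, we prove Theorem 8. Again each image has one object per class.

A box of *type* $(a,b)$, with $a\ge b$, is exact with probability $b$. With probability $a-b$ its IoU lies strictly between the two thresholds. Otherwise it misses the object. Its hit rates at the loose and strict thresholds are thus $a$ and $b$. For the COCO thresholds, an intermediate IoU of $0.72$ passes five and fails five, so the same calculation applies. We use three types:
$$g_0=\big(1,\tfrac12\big),\qquad g_+=\big(\tfrac7{20},\tfrac1{20}\big),\qquad g_-=\big(\tfrac5{20},\tfrac5{20}\big).$$
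Their inner products are
$$g_0\cdot g_+=g_0\cdot g_-=\tfrac38,\qquad g_+\cdot g_+=g_-\cdot g_-=\tfrac18,\qquad g_+\cdot g_-=\tfrac18-\tfrac1{40}.\tag{10}$$

For $\sigma\in\{+,-\}^C$, the detector $h_\sigma$ reports one box per class. With probability $\frac12$, the box has type $g_0$ and score 1. Otherwise it has type $g_{\sigma_c}$ and score $\frac12$. In contrast to Theorem 2, mixing these detectors hurts.

**Lemma 4.** *All $h_\sigma$ have the same threshold-averaged AP $A$ in every class. Suppose a mixture of their rescorings uses $\sigma_c=+$ with probability $q$. Then its threshold-averaged AP in class $c$ is at most $A-q(1-q)/320$.*

*Proof.* The ranks fill $[0,1]$. Move all boxes of type $g_0$ to the front, keeping the order of the rest. Since $g_0$ dominates $g_+$ and $g_-$ in both coordinates, neither curve decreases.

After the move, the two precisions at any rank in $[\frac12,1]$ are at least $g_0/2$, which again dominates $g_+$ and $g_-$. So both precisions are non-increasing, and interpolation has no effect.

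Let $\mathbf f$ be the vector of the two curves. By (1), the averaged AP is
$$\frac12\iint_{0<k'<k<1}\frac{\mathbf f'(k')\cdot\mathbf f'(k)}{k}\,dk'\,dk .$$
By (10), the integrand is the same as for any $h_\sigma$, except that pairs of opposite signs lose $\frac1{40k}\ge\frac1{40}$. These pairs have total mass $\frac q2\cdot\frac{1-q}2$. ∎

*Proof of Theorem 8.* A *decoy* is an even mixture of a rescoring of $h_\sigma$ and a rescoring of $h_{\sigma'}$, where $\sigma$ and $\sigma'$ differ in at least $C/4$ places. Every decoy has $\frac1C\sum_cq_c(1-q_c)\ge\frac1{16}$. Since $q(1-q)$ is concave, the same holds for every mixture of rescored decoys. By Lemma 4, such a mixture scores at most $A-1/5120$.

Draw $\sigma^*$ uniformly at random. Let $\mathcal H$ consist of all decoys and all rescorings of $h_{\sigma^*}$. The member $h_{\sigma^*}$ scores $A$.

For a decomposable loss $L$, let $V(\sigma)$ be the infimum of $L$ over rescorings of $h_\sigma$. Fix a minimizer $\sigma_L$ of $V$. Suppose $\sigma^*$ differs from $\sigma_L$ in at least $C/4$ places. Then the decoys formed from $\sigma_L$ and $\sigma^*$ show that
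$$\inf_{\text{decoys}}L\le\tfrac12\big(V(\sigma_L)+V(\sigma^*)\big)\le V(\sigma^*).$$
In this case, let the run return a near-minimizer among all decoys, chosen from $L$ and the tolerance alone. This answer is valid and does not depend on $\sigma^*$. In the other case, answer in any valid way.

Fix the learner's randomness, and consider the $K$ losses it would choose if every answer were of the first kind. These losses do not depend on $\sigma^*$. For each of them, Hoeffding's inequality shows that $\sigma^*$ is within distance $C/4$ of $\sigma_L$ with probability at most $e^{-C/8}$. So with probability at least $1-Ke^{-C/8}$, the learner receives only decoys. By averaging, some fixed $\sigma^*$ has this property over the learner's randomness. ∎
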